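# A Note on Triangular Models over Strings: the Cost of Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of an indel model on a phylogeny is the normalizer of a factor graph built from weighted automata and transducers. For triangular factors, Bouchard-Côté used back substitution to bound the number of arithmetic operations needed to compute it. We ask what this computation costs in bits.

Fix a tree with $L\ge2$ leaves and $E$ edges. Let the factors be triangular with short rational weights, of size $c$ on the edges and $N$ at the leaves, and put $D=c^EN^L$. Back substitution gives $b$ bits of the normalizer in time $\tilde O(Db)$. It gives the exact value, which has only $O(D\log D)$ bits, in time $\tilde O(D^2)$. We show that these exponents are optimal at every precision $b=D^\beta$, $0\le\beta\le1$, for $c$ constant or a fixed power of $N$. The proof assumes that there is no $\delta>0$ for which satisfiability of branching programs with $n$ variables and $2^{\delta n}$ nodes is decidable in time $O(2^{(1-\delta)n})$. Under this assumption, exact inference has exponent $2L$ in $N$, rather than $L$. When $c$ is a positive power of $N$ and $b\le c^E$, the bound also holds for likelihoods of observed sequences under normalized transducers.

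Without any assumption, we show that the exact value can need $\Omega(D\log D)$ bits and that the root message can need $\Omega(D)$ states.

**keywords** indel, string transducers, automata, factor graphs, phylogenetics, bit complexity, lower bounds

## 1 Introduction

Models of insertion and deletion such as TKF91 [16] allow trees to be compared directly on unaligned sequences. The price is an infinite sum over ancestral strings for every candidate tree. For $L$ sequences of length $N$ on a fixed tree, the classical recursions evaluate this sum with $O(N^L)$ arithmetic operations [10, 12].

Bouchard-Côté [6] traced this bound to a property of matrices. He wrote each automaton and transducer as a family of matrices indexed by letters, and the sum as an entry of the inverse of a matrix built from their tensor products. In general this costs a matrix inversion. In the *triangular* case, he replaced inversion by back substitution and stated a running time of $(cN)^L$ on stars and perfect binary trees, where $c$ is the size of the transducers [6, Proposition 7]. Since that argument is meant to apply to all triangular models, it is natural to ask how much triangularity can give.

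We answer this question at every precision, for a fixed tree with $L\ge2$ leaves and $E$ edges and for triangular factors with short rational weights. Let $D=c^EN^L$. Back substitution performs $O(D)$ operations, so it delivers $b$ bits in time $\tilde O(Db)$. The exact answer has $\tilde O(D)$ bits and is obtained in time $\tilde O(D^2)$. One might expect to do better, since the input has size only $\tilde O(c+N)$, the matrix has tensor structure, and a single entry of its inverse is wanted.

Our main result, Theorem 9, is that no polynomial saving is possible unless exhaustive search can be beaten by an exponential factor for branching programs of exponential size. It holds for $c$ constant or a fixed power of $N$. In particular, under this assumption, exact normalization of a star whose transducers merely copy their input takes time $N^{2L-o(1)}$. For $c$ a positive power of $N$ and precisions up to $c^E$, the hard instances can be taken to be probabilistic models with one observed sequence per leaf.

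We also show unconditionally that the root message can require $\Omega(D)$ states. On a perfect binary tree, the factor $c^L$ in the cost of the elimination algorithm must therefore be replaced by $c^{2L-2}$. The difference is a constant when $c$ and $L$ are fixed, as they are for TKF91 on a given tree.

The closest lower bounds concern non-emptiness of an intersection of automata. De Oliveira Oliveira and Wehar [13] and Lampis [11] gave evidence that the exponent of the product construction is optimal, and Chistikov and Rino [7] treated dense automata. These bounds cannot exceed the size of the product automaton, and the one-bit case of our theorem is of the same kind. Our contribution is the additional factor $b$, which reaches the *square* of that size. Bafna and Vyas [4] proved conditional lower bounds for general sparse linear systems given explicitly. The systems here are triangular and much larger than their descriptions.

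The proof uses the self-loops that triangular automata are allowed to have. We place one loop before and one after a loop-free section of each automaton. Summing over the loops produces denominators that label the joint state of the automata, and a denominator is squared exactly when the two joint states agree. The digits of the normalizer therefore contain the trace of the middle section, although no automaton remembers where it started. A classical construction from additive combinatorics then makes this trace count solutions in a search space of size nearly $D^2$.

Note that our lower bounds concern the triangular class as a whole. They do not concern TKF91 itself.

## 2 Formal description of the problem

### 2.1 Notation

We fix a finite alphabet $\Sigma\supseteq\{0,1\}$ and a tree with root $\Omega$, $L\ge2$ leaves and $E$ edges. Implied constants may depend on these and on other parameters declared fixed. Logarithms are in base two, and $\tilde O$ hides factors polylogarithmic in $D$. Time is measured on a random access machine with words of logarithmic length.

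### 2.2 Triangular factor graphs

A *weighted automaton* has a start state, a stop state, and a non-negative transition matrix for each symbol of $\Sigma\cup\{\epsilon\}$. The weight of a path is the product of the weights of its transitions. The weight of a string is the total weight of the paths from start to stop that spell it once $\epsilon$ is erased. A *transducer* is defined likewise, with a matrix for each pair of an input symbol and an output symbol.

Automata and transducers are both called *factors*. The *size* of a factor is its number of states plus its number of non-zero entries. A factor is *triangular* if some ordering of its states makes all its matrices upper triangular. Equivalently, its only cycles are self-loops.

A string-valued factor graph (SFG) has an automaton $w_\Omega$ at the root, a transducer $w_{v,v'}$ on each edge and an automaton $w_v$ at each leaf. Its *normalizer* is the following sum over all assignments of strings to nodes:
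$$
Z=\sum_{(s_v)}w_\Omega(s_\Omega)\prod_{v\to v'}w_{v,v'}(s_v,s_{v'})\prod_{v\text{ leaf}}w_v(s_v).
$$
The *root message* is the function of $s_\Omega$ obtained by omitting $w_\Omega$ and summing over the other strings.

**Definition 1.** Let $D=c^EN^L$. A *$(c,N)$-instance* is an SFG with finite normalizer in which:

- all factors are triangular, and the root factor has at most two states;
- edge factors have size at most $c$, and leaf factors have size at most $N$;
- weights are ratios of integers bounded by $D^{25}$.

It is *phylogenetic* if the root factor is a probability distribution, each edge factor is a conditional distribution of its output given its input, and each leaf factor is the indicator of one string.

Any larger constant could replace 25. The definition in [6] requires triangularity only at the leaves, so our lower bounds apply to that class as well.

**Problem description:** Given a $(c,N)$-instance and an integer $b\ge1$, compute $b$ *bits* of $Z$, meaning a binary floating-point number $\hat Z$ with $|\hat Z-Z|\le2^{-b}Z$. In the *exact* version, output $Z$ as a fraction.

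## 3 Background

A *branching program* is an acyclic directed graph with a source, an accepting sink and a rejecting sink. Each non-sink node is labelled by a Boolean variable and has one outgoing edge for each value. An assignment satisfies the program if it leads from the source to the accepting sink. We use the following assumption.

> **(BP)** There is no $\delta>0$ such that satisfiability of branching programs with $n$ variables and at most $2^{\delta n}$ nodes can be decided in time $O(2^{(1-\delta)n})$.

We write **(#BP)** for the weaker assumption in which the satisfying assignments must be counted.

Assumptions of this type were advocated by Abboud, Hansen, Vassilevska Williams and Williams [2]. A deterministic algorithm violating (BP) would imply that $\mathsf{E}^{\mathsf{NP}}$ does not have polynomial-size formulas [2]. We avoid the Strong Exponential Time Hypothesis, which is among the hypotheses reported refuted in 2026 (see the overview in [19]). That hypothesis concerns CNF formulas of bounded width, and we know of no algorithm violating (BP).

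We also need a family of closed walks in which a single step identifies the walk. Fix $t\ge1$ and put $\kappa=(t+1)(t+2)$. For a power of two $m\ge\max(t,2)$, let
$$
G=(\mathbb Z/m^{t+1}\mathbb Z)^t\times\mathbb Z/m^{2t+2}\mathbb Z,\qquad
B=\{(y,\|y\|^2):y\in\{0,\dots,m^t-1\}^t\}\subseteq G,
$$
where $\|\cdot\|$ is the Euclidean norm. Then $|G|=m^\kappa$ and $|B|=m^{t^2}$.

For $1\le j<m$, the *$j$-th move* of a pair $(x,a)\in G\times B$ goes from $x+(j-1)a$ to $x+ja$. Its $m$-th move goes from $x+(m-1)a$ back to $x$.

**Lemma 2.** *Let $(x_1,a_1),\dots,(x_m,a_m)\in G\times B$. The $j$-th moves of $(x_j,a_j)$, for $j=1,\dots,m$, form a closed walk if and only if all the pairs are equal.*

*Proof.* Equal pairs clearly give a closed walk. Conversely, adding the displacements of a closed walk gives
$$a_1+\dots+a_{m-1}=(m-1)a_m\quad\text{in }G.$$
Write $a_j=(y_j,\|y_j\|^2)$. In every coordinate, both sides are non-negative and below the modulus, so the equation holds over the integers. Hence
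$$
\sum_{j<m}\|y_j-y_m\|^2=\sum_{j<m}\|y_j\|^2-(m-1)\|y_m\|^2=0.
$$
All the $a_j$ thus equal some $a$. Consecutive moves meet, so $x_j+ja=x_{j+1}+ja$ for $j<m$, and the $x_j$ are equal too. ∎

This is a form of the construction of Behrend [5] and Ruzsa and Szemerédi [14], extended to longer cycles as in Alon [3]. Vrana and Christandl [17] prove a tensor analogue. The use of such sets to keep repeated guesses consistent in a reduction from satisfiability comes from Abboud, Bringmann, Hermelin and Shabtay [1]. What matters here is that $t^2/\kappa\to1$ as $t\to\infty$, so that $|G|$ positions support nearly $|G|^2$ walks.

## 4 The hard factors

In this section, we turn a branching program into $r\le E+L$ triangular automata, and then place these automata on the tree.

### 4.1 Unary factors

We begin with the weights of the self-loops. Let $U_1,\dots,U_r$ be finite non-empty sets, and put $U=\prod_iU_i$ and $P=|U|$. Give each element $u_i$ of each $U_i$ its own prime $p_i(u_i)$, using the primes in increasing order and treating smaller sets first. The largest prime $R_i$ given to $U_i$ is among the first $r|U_i|$ primes. Set
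$$
\nu(u)=\prod_ip_i(u_i),\qquad H=\prod_iR_i.
$$
By unique factorization, $\nu$ is an injection from $U$ into $\{1,\dots,H\}$. By Chebyshev's bound, $P\le H=O(P\log^r(2P))$.

For an integer $Q\ge4H$, define $q_u=Q-\nu(u)$ and
$$
\lambda_1(u_1)=\frac HQ\cdot\frac{p_1(u_1)}{R_1},\qquad
\lambda_i(u_i)=\frac{p_i(u_i)}{R_i}\quad(i>1).
$$
These weights are at most one and their product is $\nu(u)/Q$. Therefore
$$
\sum_{\alpha\ge0}\prod_i\lambda_i(u_i)^\alpha=\frac Q{q_u}.\tag{1}
$$

Now fix $t$ and integers $f_i,g_i\ge0$, not all zero, and let
$$
\ell=\sum_i\big(f_i+(\kappa+t^2)g_i\big).
$$
Let $m$ be a large power of two. Let $F$ be a branching program with $n=\ell\log m$ variables and at most $m$ nodes, and write $\#F$ for its number of satisfying assignments.

Cut the variables into consecutive blocks. The automaton $A_i$ owns one *stored* block of $f_i\log m$ variables, and $g_i$ *moving* blocks of $(\kappa+t^2)\log m$ variables each. Binary notation identifies the assignments to a moving block with $G\times B$. Each moving block has a *token* located in $G$. We take $U_i=G^{g_i}$, the set of positions of the tokens of $A_i$.

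A *transcript* is a string $z=z_1\cdots z_m$ with each $z_j\in\{0,1\}^n$. The automaton $A_i$ gives positive weight only to strings of the form
$$
1\,0^\alpha\,1\,z\,0^{\alpha'}\,1,\qquad\alpha,\alpha'\ge0.\tag{2}
$$
It works in three stages. Every transition other than a self-loop has weight one.

1. On the first letter, it moves to any of the states $\mathrm{in}(u_i)$, $u_i\in U_i$. This state has a self-loop on $0$ of weight $\lambda_i(u_i)$. It is left on the letter $1$, with the tokens at $u_i$.

2. It reads $z$ deterministically, keeping its position in $z$ in its state. It makes the following checks, and has no transition when one fails.
   - It records its stored block in $z_1$, and checks that this block is the same in every $z_j$.
   - It buffers each of its moving blocks in $z_j$, one at a time. When the value $(x,a)$ is complete, it checks that the token of the block is at the origin of the $j$-th move of $(x,a)$. It then performs that move and empties the buffer.
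   - If $i=1$, it also runs $F$, taking the $j$-th step according to $z_j$ and staying in place once at a sink. It checks that it finishes at the accepting sink.

3. The last letter of $z$ leads to $\mathrm{out}(v_i)$, where $v_i\in U_i$ is the final position of the tokens. This state has a self-loop on $0$ of weight $\lambda_i(v_i)$, and a transition on $1$ to the stop state.

**Proposition 3.** *The automaton $A_i$ is triangular, has size $O(m^{f_i+\kappa g_i+2\kappa+3})$, and can be built in time nearly linear in this bound. Moreover,*
$$
Z_Q:=\sum_s\prod_iA_i(s)=Q^2\sum_{u,v\in U}\frac{T(u,v)}{q_uq_v},\tag{3}
$$
*where the $T(u,v)$ are non-negative integers independent of $Q$ that satisfy*
$$
\sum_{u,v}T(u,v)\le2^{nm},\qquad\sum_uT(u,u)=\#F.
$$

*Proof.* Ordering the states by stage and by position in $z$ shows triangularity. A state of the second stage consists of:

- a position, with at most $m^2$ values;
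- the stored block, with at most $m^{f_i}$ values;
- the tokens, with $m^{\kappa g_i}$ values;
- the buffer, with at most $m^{2\kappa}$ values;
- for $i=1$, a node of $F$ and the bit it queries, with at most $2m$ values.

All states except the start state have at most two outgoing transitions. This gives the bounds on size and construction time.

Let $T(u,v)$ count the transcripts that pass the checks of all the automata and take the tokens from $u$ to $v$. A string has at most one decomposition (2), so summing over $\alpha$ and $\alpha'$ with (1) gives (3). A transcript determines $u$ through $z_1$ and $v$ through $z_m$. It is therefore counted at most once, which gives the bound $2^{nm}$.

If $u=v$, every token follows a closed walk. By Lemma 2, each moving block has the same value in all the $z_j$. So does each stored block, and thus $z_1=\dots=z_m$. The check made by $A_1$ then says that $z_1$ satisfies $F$. Conversely, repeating a satisfying assignment $m$ times gives a transcript counted in exactly one $T(u,u)$. ∎

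### 4.2 Binary factors

The *filter* of an automaton $A$ is the transducer obtained by replacing each label $\sigma$ by $(\sigma,\sigma)$. It has the same size as $A$, it is triangular if $A$ is, and it gives the pair $(s,s')$ the weight $\mathbf 1[s=s']A(s)$. Over two letters, the filter of the constant function one is the *copying* transducer, of size three.

Put the constant function one at the root, one of the $A_i$ at each leaf, and the filters of the remaining $A_i$ on distinct edges. Put the copying transducer on any edge left over. All nodes must then carry the same string, so the normalizer is $Z_Q$. We call this the *filter SFG*.

If the leaves own no moving blocks, we can obtain a probabilistic model instead.

**Proposition 4.** *Index the $A_i$ by all the edges and leaves, with index $1$ an edge. Suppose that $g_i=0$ and $f_i>0$ for each leaf $i$. Then one can build a phylogenetic SFG over four letters, with triangular factors obeying the size and time bounds of Proposition 3, whose normalizer is $Z_Q$ times a known power of two.*

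*Proof.* We use the alphabet $\{0,1,\#,!\}$. The root gives each binary string $s$ the probability $4^{-|s|}/2$, which takes two states.

For each edge $i$, divide the weights leaving the start state of $A_i$ by $|U_i|$. Also multiply the loop weights of $A_1$ by four. Since $Q\ge4H$, the weights leaving any state on any one letter now sum to at most one.

Take the filter of the resulting automaton and add a failure state. For each state and each of the four input letters, send the missing weight to the failure state, writing nothing. In particular, the failure state reads every letter with weight one. Then add a new stop state, entered from every other state by a transition of weight one that reads nothing. This transition writes nothing if it leaves the old stop state, and writes $!$ otherwise.

The result is a triangular transducer of total weight one on every input. Its output contains $!$ unless it has followed an accepting path of $A_i$, in which case it has copied its input. An input containing $!$ always gives an output containing $!$.

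We modify the transducer on the edge above each leaf $k$ in two ways. First, it erases all output letters except $!$ and those in the stored block of $A_k$. This is possible because its state records the position in $z$. Second, if $o$ is the remaining output, it writes $\xi\,\#\,o\,\#\,\xi'$. Here $\xi$ and $\xi'$ are independent strings over $\{0,1,\#\}$, and each string of length $j$ has probability $4^{-j-1}$. Both are generated by single states with self-loops, so the transducer remains triangular and normalized.

The observation at leaf $k$ is
$$
x_k=\#\,y_1^m\,\#\,y_2^m\,\#\cdots\#,
$$
where $y_1,y_2,\dots$ list the binary strings of length $f_k\log m$. Its length is $O(m^{f_k+2})$.

No observation contains $!$. Hence only histories in which every edge follows an accepting path contribute, and the root string $s$ has the form (2). In such a history, $\#o\#$ occurs exactly once in $x_k$ if the stored block of $A_k$ is the same in all the $z_j$, and does not occur otherwise. Since $g_k=0$ and $k\ne1$, the loops of $A_k$ have weight one, so this number of occurrences is $A_k(s)$. The probability of writing $x_k$ is therefore $4^{|o|-|x_k|}A_k(s)$, where $|o|=mf_k\log m$ is fixed.

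Finally, the change to $A_1$ contributes $4^{\alpha+\alpha'}$, which cancels the dependence of the root probability on $\alpha$ and $\alpha'$. All remaining constants, including the $|U_i|$, are known powers of two. ∎

## 5 Operations on the normalizer

We now recover the diagonal of $T$ from (3). The first step is to make the denominators $q_u$ sufficiently coprime.

### 5.1 Choosing the denominators

The *rough part* of a positive integer is its largest divisor with no prime factor at most $H$. The complementary divisor is its *smooth part*. Given an integer $W\ge1$, we say that $Q$ *serves* $u\in U$ if the rough part of $q_u$ exceeds $W$.

A prime $p>H$ dividing $q_u$ divides neither $Q$ nor any other $q_v$. Indeed, the differences $Q-q_u$ and $q_v-q_u$ are non-zero and at most $H$ in absolute value.

The next proof uses a standard count of prime powers in consecutive integers, of the kind found in [8].

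**Lemma 5.** *Let $H$ be sufficiently large and put $X=(HW)^8$. For every $V\subseteq U$, some integer $Q\in(X+H,X+2H]$ serves at least half of $V$. Such a $Q$, and the rough parts of all the $q_u$, can be found in time $H(\log X)^{O(1)}$.*

*Proof.* Fix $u$. As $Q$ varies, $q_u$ runs through $H$ consecutive integers in $(X,2X]$. A prime power $p^j$ divides at most $\lfloor H/p^j\rfloor+1$ of them, and divides none if $p^j>2X$. For large $H$ there are at most $H/4$ primes up to $H$. The product of the smooth parts of these integers is therefore at most
$$
H!\,(2X)^{H/4}\le X^{H/8}X^{9H/32}=X^{13H/32}.
$$
If $Q$ does not serve $u$, the smooth part of $q_u$ is at least $X/W\ge X^{7/8}$. This can happen for at most $13H/28<H/2$ values of $Q$. Averaging over $u\in V$ proves existence.

To find $Q$, sieve the interval $(X,X+2H]$ by the primes up to $H$, and mark the integers whose rough part exceeds $W$. One convolution of these marks with the indicator of $\nu(V)$ gives the number of elements served by every candidate $Q$. ∎

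### 5.2 Extracting the diagonal

**Proposition 6.** *In the setting of Proposition 3, suppose that some $g_i$ is positive and that $m$ is large. One can find $O(n)$ integers $Q$, with $4H\le Q\le2(2^nH)^8$, such that $\#F$ can be computed from*
$$
b\ge2P\log Q+nm+2
$$
*bits of each $Z_Q$. Apart from obtaining these approximations, the time used is linear in $P$ plus their total length, up to factors polynomial in $n$ and in the logarithm of that length.*

*Proof.* Take $W=2^n$, and apply Lemma 5 repeatedly to the elements not yet served. After at most $1+\log P=O(n)$ applications, every $u$ is served by one of the chosen integers.

Fix one of them, $Q$, and let $\Pi=\prod_{u\in U}q_u$. By (3),
$$
Y:=\frac{\Pi^2}{Q^2}Z_Q=\sum_{u,v}T(u,v)\,\frac\Pi{q_u}\,\frac\Pi{q_v}
$$
is an integer, and $Y\le2^{nm}Q^{2P}$. The given approximation determines $Y$ within $1/4$, so rounding gives $Y$ exactly.

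For a fixed $u$, every term except the one indexed by $(u,u)$ is divisible by $q_u$. Hence
$$
Y\equiv T(u,u)\,(\Pi/q_u)^2\pmod{q_u}.
$$
The integer $\Pi/q_u$ is invertible modulo the rough part of $q_u$, so we obtain $T(u,u)$ modulo this rough part. If $Q$ serves $u$, the modulus exceeds $2^n\ge T(u,u)$, and we obtain $T(u,u)$ itself. Adding these values, once for each $u$, gives $\#F$.

A product tree computes $\Pi$, and remainder trees compute all the residues $Y\bmod q_u$ and $\Pi\bmod q_u^2$, in nearly linear time [9, Chapter 10]. Dividing the latter residue by $q_u$ gives $(\Pi/q_u)\bmod q_u$. The remaining operations are on integers of $O(n)$ bits. ∎

## 6 Complexity analysis

We first give the unconditional upper and lower bounds. We then show that, under (BP), the upper bound has the right exponent at every precision.

### 6.1 Unconditional bounds

The upper bound combines composition of transducers on a tree [18] with the back substitution of [6]. We include a proof to account for the internal edges and the lengths of the numbers.

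**Proposition 7.** *For a $(c,N)$-instance, $b$ bits of $Z$ can be computed in time $\tilde O(Db)$. The fraction $Z$ has $O(D\log D)$ bits and can be computed in time $\tilde O(D^2)$.*

*Proof.* Regard the factors as procedures. The root automaton only writes, and the leaf automata only read.

- A factor that receives a letter takes any number of transitions reading nothing, then one transition reading that letter, and returns.
- A factor that receives an end signal takes any number of transitions reading nothing, after which it must be in its stop state. It then passes the signal to each factor immediately below it, in a fixed order, and returns.
- Whenever a transition writes a letter, that letter is passed in the same way to the factors below before execution continues.

Execution begins by sending the end signal to the root factor. A path splits uniquely at the transitions that read a letter. Complete executions therefore correspond bijectively to families of paths, one per factor, that agree on the string at each node.

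A configuration consists of the states of the factors and the call stack, which has a bounded number of values. Each step either takes one transition of one factor, or changes only the stack and has weight one. We obtain a weighted graph with $O(D)$ vertices and arcs, in which $Z$ is the total weight of the paths between two given vertices. Delete the vertices lying on no such path; if none remain, $Z=0$.

By triangularity, the states of the factors are constant on each strongly connected component, so the components have bounded size. Let $M$ be the weight matrix, and let $M_C$ be its restriction to a component $C$. Since $Z$ is finite, the series $\sum_jM_C^j=(I-M_C)^{-1}$ converges. Its entries are non-negative fractions of $O(\log D)$ bits.

Now $Z$ is a coordinate of the solution of $\mathbf x=M\mathbf x+\mathbf e$, where $\mathbf e$ is the indicator of the final vertex. Solving this system one component at a time takes $O(D)$ additions and multiplications by short non-negative fractions. There is no cancellation, and each term accumulates $O(D)$ rounding factors. Floating-point numbers with $b+O(\log D)$ bits therefore suffice.

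For the last claim, clear denominators in each row of the system. A row with $d$ arcs then has norm $2^{O((d+1)\log D)}$. By Cramer's rule and Hadamard's inequality, the numerator and denominator of $Z$ have $O(D\log D)$ bits. Continued fractions recover them in time $\tilde O(D^2)$ from an approximation to $O(D\log D)$ bits. ∎

**Proposition 8.** *For all $c,N\ge6$ with $D$ sufficiently large, there is a $(c,N)$-instance over two letters whose normalizer, in lowest terms, has a denominator of $\Omega(D\log D)$ bits. Every automaton representing its root message has $\Omega(D)$ states.*

*Proof.* Index $r=E+L$ sets by the edges and leaves, with $|U_i|=\lfloor(c-2)/4\rfloor$ for edges and $|U_i|=\lfloor(N-2)/4\rfloor$ for leaves. Then $P=\Theta(D)$. Take $W=H$, and let $Q$ serve at least half of $U$, as in Lemma 5. We have $Q\le2H^{16}\le D^{25}$.

Besides its start and stop states, the $i$-th automaton has one state for each $u_i\in U_i$. This state has a self-loop on $0$ of weight $\lambda_i(u_i)$. It is entered from the start state, and left for the stop state, by transitions on $1$ of weight one. The size is $4|U_i|+2$, as required.

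By (1), the filter SFG of these automata has normalizer $\sum_uQ/q_u$. A prime $p>H$ dividing $q_u$ divides neither $Q$ nor another $q_v$. The reduced denominator is therefore a multiple of the product of the rough parts of the $q_u$. This product is at least $H^{P/2}\ge P^{P/2}$.

The root message at the string $1\,0^\alpha\,1$ is $\sum_u(\nu(u)/Q)^\alpha$. Suppose that an automaton with $K$ states represents it. After useless states and $\epsilon$-transitions are removed, this sequence has the form $\mathbf a^{\mathsf T}M^\alpha\mathbf a'$, with $M$ of order at most $K$. By the Cayley–Hamilton theorem, it satisfies a linear recurrence of order at most $K$. It is a sum of $P$ geometric sequences with distinct positive ratios, so $K\ge P$. ∎

### 6.2 Optimality at every precision

We can now prove the main result.

**Theorem 9.** *Assume (BP). Fix a tree with $L\ge2$ leaves and $E$ edges, and rationals $\gamma\ge0$, $0\le\beta\le1$ and $\eta>0$. Let $c=3\lceil N^\gamma\rceil$ and $D=c^EN^L$.*

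*(a) No algorithm computes $b=\lceil D^\beta\rceil$ bits of the normalizer of every $(c,N)$-instance over two letters in time $O((Db)^{1-\eta})$. In particular, none computes the exact normalizer in time $O(D^{2-\eta})$.*

*(b) If $\gamma>0$, no algorithm computes $b=\lceil c^{\beta E}\rceil$ bits of the normalizer of every phylogenetic $(c,N)$-instance over four letters in time $O((Db)^{1-\eta})$.*

*For $\beta>0$, and for the exact problem, (#BP) suffices.*

*Proof.* Suppose that one of the approximation algorithms exists. We use one automaton for each leaf and, if $\gamma>0$, one for each edge. In the latter case, index $1$ is an edge.

Put $\gamma_i=1$ for leaves and $\gamma_i=\gamma$ for edges. Put $\beta_i=\beta$, except that $\beta_i=0$ for leaves in case (b). With $\Gamma=\sum_i\gamma_i$ and $\Gamma'=\sum_i\beta_i\gamma_i$, we have
$$
N^\Gamma\le D=O(N^\Gamma),\qquad N^{\Gamma'}\le b=O(N^{\Gamma'}).
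$$
Since $L\ge2$ and $b\le D$, we may decrease $\eta$ so that $\eta<1$ and
$$
c+N+b=O((Db)^{1-\eta}).\tag{4}
$$

*Parameters.* For integers $t$ and $h$, set
$$
e_i=\lfloor\gamma_ih\rfloor-2\kappa-4,\qquad g_i=\lfloor\beta_ie_i/\kappa\rfloor,\qquad f_i=e_i-\kappa g_i.
$$
Then $\ell=\sum_i(e_i+t^2g_i)$. As $h\to\infty$, the ratio $\ell/h$ tends to $\Gamma+(t^2/\kappa)\Gamma'$. We can therefore fix $t$, and then $h$, so that all the $e_i$ are positive and
$$
h(\Gamma+\Gamma')\le(1+\eta)\ell.\tag{5}
$$
If $\beta>0$, we also take $h$ large enough that $g_1>0$ and $h\Gamma'\ge3$.

*Instances.* Let $F$ have $n_0$ variables and at most $2^{n_0/\ell}$ nodes, with $n_0$ large. Put $m=2^{\lceil n_0/\ell\rceil}$ and $N=m^h$. Add fewer than $\ell$ unused variables so that $F$ has $n=\ell\log m$ variables. This multiplies $\#F$ by a known power of two.

Build the automata of Proposition 3. Use the filter SFG in case (a), and the SFG of Proposition 4 in case (b). The $i$-th factor has size
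$$
O(m^{e_i+2\kappa+3})=O(N^{\gamma_i}/m),
$$
which is within the allowed size for large $m$.

Since $\ell\le2\sum_ie_i$, we have $2^n\le D^2$. Also $P\le m^{\sum_ie_i}\le D/m$, so $H\le D$ for large $m$. Every $Q$ used below thus satisfies $Q\le2D^{24}\le D^{25}$, and the SFGs are $(c,N)$-instances.

*Recovering the answer.* If $\beta=0$, then $U$ has a single element. Take $Q=4H$. By (3), the normalizer is positive exactly when $F$ is satisfiable, and one bit decides this.

If $\beta>0$, then $e_i\le\gamma_ih-1$ and $\beta_1=\beta$ give
$$
P=m^{\kappa\sum_ig_i}\le m^{\sum_i\beta_ie_i}\le N^{\Gamma'}m^{-\beta}.
$$
Both $n$ and $\log Q$ are $O(\log m)$, and $N^{\Gamma'}\ge m^3$. It follows that $2P\log Q+nm+2\le b$ for large $m$. Proposition 6 therefore recovers $\#F$ from $O(n)$ calls to the algorithm. In case (b), the known power of two only shifts the exponent of each answer.

*Running time.* By (4), building the instances and decoding the answers fit within the time bound for the calls, up to factors polynomial in $n$. By (5), $Db=O(2^{(1+\eta)n})$. The total time is thus
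$$
n^{O(1)}(Db)^{1-\eta}\le n^{O(1)}2^{(1-\eta^2)n}.
$$
With $\delta=\min(1/\ell,\eta^2/2)$, this contradicts (BP). When $\beta>0$, it also contradicts (#BP).

Finally, an exact fraction gives $D$ bits by one division, in time nearly linear in $D$ and in the length of the fraction. The claim about the exact problem follows from the case $\beta=1$. ∎

## 7 Discussion

Counted in arithmetic operations, triangularity lowers the cost of normalization from $D^{\omega+o(1)}$ to $O(D)$, where $\omega$ is the exponent of matrix multiplication. The gain for exact computation is much smaller. Without triangularity, the linear system in Proposition 7 can still be formed, and splitting vertices makes its out-degrees bounded. Storjohann's algorithm [15], which solves an integer system of order $k$ with $O(\log k)$-bit entries in expected time $k^{\omega+o(1)}$, then gives the exact normalizer. Under (#BP), triangularity therefore lowers the exponent from at most $\omega$ to exactly $2$. At intermediate precisions, the cost grows in proportion to the number of bits requested, up to factors $D^{o(1)}$.

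The bound $D^{2-o(1)}$ is conditional. Unconditionally, we have only the bounds of Proposition 8.

Our hard instances have many distinct self-loop weights, whereas TKF91 has only a bounded number. For phylogenetic instances, Theorem 9 stops at $c^E$ bits, because the indicator of an observed sequence has no self-loops. We leave open the cost of higher precision for such instances, including exact inference with a fixed transducer.
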